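# CONNECTEDNESS AND VIRTUAL CONVEXITY OF DENSE EXTREME BOUNDARIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a metrizable compact convex subset of a locally convex Hausdorff space. Its set $E$ of extreme points can be virtually convex, in Rockafellar's sense, only if $E$ is dense in $K$. We show that density is not sufficient, but that it forces $E$, and the part of $E$ in each slice of $K$, to be arcwise connected. More generally, if $E$ satisfies Halkin's finite convexity condition up to dimension $n$, then these sets are $n$-connected and every continuous affine image of $E$ in $R^{n+1}$ is almost convex. Both conclusions gain one dimension over what holds for arbitrary sets, and both are sharp. A homological criterion for the virtual convexity of $E$ is also given.

**Keywords:** extreme point, nearly convex, virtually convex, finitely convex, almost convex, slice, arcwise connected.

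**2020 Mathematics Subject Classification:** 46A55, 52A07, 54D05.

## 1. Introduction and preliminaries

In 1978, Lindenstrauss, Olsen and Sternfeld determined the topology of a dense extreme boundary in the case of a simplex. The first simplex with such a boundary had been found by Poulsen [13].

**The Lindenstrauss–Olsen–Sternfeld Theorem** [10]. *If a metrizable Choquet simplex has more than one point and its extreme points are dense, then they form a space homeomorphic to $\ell_2$. In particular, this space is arcwise connected.*

Related results are known for ergodic measures of shifts [16] and for pure states of certain $C^*$-algebras [17]. All of them use the special structure of the convex set. Some hypothesis is needed, since every Polish space is the extreme boundary of a simplex [7]. Density, on the other hand, is not rare: Klee [8] showed that it is typical among the compact convex subsets of an infinite-dimensional Banach space.

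In their work on variational inequalities in nonconvex regions, Lin and Chu [9] compare four weakenings of convexity, namely nearly, almost, virtually and finitely convex sets. Their Proposition 2.2 uses Brouwer's theorem to show that, in finite dimensions, a virtually convex set is almost convex and hence nearly convex. Extreme boundaries are a natural test of these notions in infinite dimensions. For instance, the bang-bang controls are the extreme points of $\{u\in L^\infty[0,1];\ 0\le u\le 1\}$, and in the weak$^*$ topology they are virtually convex but not nearly convex. This suggests the following.

**Question.** *Is a dense extreme boundary always virtually convex? If not, what part of virtual convexity does density imply?*

We answer this for metrizable compact convex sets. Density does not imply virtual convexity, or even simple connectedness (Theorem 2.7). It does imply arcwise connectedness and local arcwise connectedness. Thus the last assertion of the theorem above holds without the simplex hypothesis, and we know of no earlier result of this generality.

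This is the first case of Theorem 2.5, by which finite convexity up to dimension $n$ makes an extreme boundary $n$-connected. In the same way, the Brouwer argument of [9] reaches one dimension further than it does for arbitrary sets (Corollary 2.6). Theorem 2.8 characterizes the virtually convex extreme boundaries.

We now fix the notation. Throughout, $K$ is a nonempty metrizable compact convex subset of a real locally convex Hausdorff space, and $E:=ext\,K$. We write $coC$, $clC$ and $riC$ for the convex hull, closure and relative interior of a set $C$. A *slice* of $K$ is a nonempty set $\{x\in K;\ a(x)>0\}$, where $a$ is continuous and affine on $K$. In particular, $K$ is a slice. A nonempty space is *$n$-connected* if, for $0\le k\le n$, every continuous map of the $k$-sphere into it extends over the ball. For Hausdorff spaces, $0$-connected means arcwise connected.

A separating sequence of continuous affine functions embeds $K$ affinely and homeomorphically in $\ell_2$. A compact space has only one uniformity, so this embedding preserves all the approximation properties considered below. Except in Theorem 2.7, we therefore assume that $K$ is a norm compact subset of $H:=\ell_2$. Open balls of $H$ are denoted by $B(x,r)$.

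Besides the Krein–Milman theorem, we use the following standard facts (see [12] for the first two).

**(A)** If $F\subset K$ is closed and convex, then $ext\,F$ is a $G_\delta$ subset of $F$.

**(B)** (Milman) If $Z\subset K$ is closed, then $ext(cl\,coZ)\subset Z$. By separation, it follows that the slices containing a point of $E$ form a neighborhood base at that point.

**(C)** (The partition of unity argument of Browder [2].) Let $Y$ be a compact metric space and let $\Gamma(b)\subset H$ be nonempty and convex for each $b\in Y$. If $\{b;\ w\in\Gamma(b)\}$ is open for each $w\in H$, then $\Gamma$ has a continuous selection.

## 2. Connectedness theorems on $ext\,K$

The four classes compared in [9] are as follows. A set $C$ is *almost convex* [11] if $ri(coC)\subset C$. The other three ask that, for certain sets $A$ and every neighborhood $V$ of the origin, there be a continuous map $h:A\longrightarrow C$ with

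$$x-h(x)\in V,\quad\forall\,x\in A. \tag{2.1}$$

The set $C$ is *virtually convex* [15] if this holds for all compact $A\subset coC$. It is *finitely convex* [6] if this holds for $A=coP$, with $P\subset C$ finite. It is *nearly convex* [9] if this holds for all compact $A\subset C$, with $h(A)$ lying in a convex subset of $C$.

We grade finite convexity by dimension. For a finite set $P$, let $co_nP$ be the union of the convex hulls of the subsets of $P$ having at most $n+1$ points. We call $C$ *finitely convex of order $n$* if (2.1) can be achieved for $A=co_nP$, whenever $P\subset coC$ is finite. Clearly, a virtually convex set is finitely convex, a finitely convex set has every order, and order $n$ implies all lower orders. The set $R^{n+1}\backslash\{0\}$ has order $n$, but is neither $n$-connected nor almost convex.

**Proposition 2.1.** *The set $E$ is finitely convex of order $0$ if and only if it is dense in $K$. It is nearly convex only if $K$ is a single point.*

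**Proof.** Order $0$ means that $coE\subset clE$, and $coE$ is dense in $K$. For the second assertion, a convex subset of $E$ has at most one point. Hence the maps $h$ in the definition of near convexity are constant, and (2.1) cannot hold for all $V$ on a two-point set. ■

Our first lemma is a standard relative approximation argument (compare [18]).

**Lemma 2.2.** *Let $E$ be finitely convex of order $n$. Let $Y$ be a compact polyhedron, $Y_0$ a closed subset, and $Y_1$ a subpolyhedron of dimension at most $n$. Every continuous $g:Y\longrightarrow K$ with $g(Y_0)\subset E$ is a uniform limit of continuous maps $g':Y\longrightarrow K$ such that $g'=g$ on $Y_0$ and $g'(Y_1)\subset E$.*

**Proof.** Let $\mathcal M$ be the complete metric space of continuous maps $Y\longrightarrow K$ that agree with $g$ on $Y_0$. By (A), $K\backslash E$ is a countable union of compact sets. By Baire's theorem, it suffices to show, for each compact $Z\subset K\backslash E$, that the open set $\{f\in\mathcal M;\ f(Y_1)\cap Z=\emptyset\}$ is dense.

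Take $f\in\mathcal M$, and take $\eta>0$ so small that the open set

$$W:=\{b\in Y;\ \mathrm{dist}(f(b),Z)>\eta\}$$

contains $Y_0$. Approximate $f|_{Y_1}$ by a piecewise affine map sending the vertices into $E$. Its image lies in some $co_nP$. Composing with a map $h$ as in (2.1), we obtain a continuous $f_1:Y_1\longrightarrow E$ with $\|f_1-f\|<\eta$ on $Y_1$.

By Dugundji's theorem [5], $f_1-f$ extends to a continuous map $w:Y\longrightarrow B(0,\eta)$. Let $\tilde f$ be the composition of $f+w$ with the nearest point projection onto $K$. Then $\tilde f$ extends $f_1$ and $\|\tilde f-f\|<\eta$. Choose a continuous $\chi:Y\longrightarrow[0,1]$ equal to $0$ on $Y_0$ and to $1$ outside $W$. The map $f+\chi(\tilde f-f)$ belongs to $\mathcal M$ and is $\eta$-close to $f$. It avoids $Z$ on $W$, and it agrees with $f_1$ on $Y_1\backslash W$. ■

The next lemma is the source of the extra dimension, and it requires no density. The idea is to slide a convex obstacle along segments of $K$. The obstacle never meets an extreme point of $K$ while it slides, and it moves off a suitably chosen point $e$. The last part of the proof is a continuous version of Rådström's cancellation argument [14].

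**Lemma 2.3.** *Let $S$ be a slice and $F$ a closed convex subset of $K$. Suppose that $S\cap ext\,F$ is nonempty and disjoint from $E$. Then there are a point $e\in S\cap ext\,F$ and an open neighborhood $N\subset S$ of $e$ in $K$ with the following property: for every simplex $\Delta$ of positive dimension, each continuous $f:\partial\Delta\longrightarrow E\cap N$ extends to a continuous map $\Delta\longrightarrow S\backslash F$.*

**Proof.** *Step 1. Choice of $e$.* For $G=F$ and for $G=K$, consider the compact convex set

$$R_G:=\{(x,u)\in F\times H;\ x+u\in G,\ x-u\in K\}.$$

It contains $F\times\{0\}$. For $\xi$ in a fixed countable dense subset of $H$, put

$$m_{G,\xi}(x):=\max\{\langle\xi,u\rangle;\ (x,u)\in R_G\},\quad x\in F.$$

These functions are nonnegative, concave and upper semicontinuous. By (A), $S\cap ext\,F$ is a Polish space, so the restriction of each $m_{G,\xi}$ to it is continuous at the points of a residual set. Let $e\in S\cap ext\,F$ be a common continuity point of all these restrictions.

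If $(e,u)\in R_F$ for some $u\ne0$, we take $G:=F$. Otherwise we take $G:=K$. Since $e\notin E$, in either case $(e,u)\in R_G$ for some $u\neq0$. Hence we can fix $\xi$ so that $m:=m_{G,\xi}$ satisfies $m(e)=4\delta>0$.

*Step 2. A lower bound for $m$ near $e$.* Choose $r>0$ such that $K\cap clB(e,r)\subset S$ and $m>2\delta$ on $B(e,r)\cap ext\,F$. The sets

$$F_1:=\{x\in F;\ m(x)\ge2\delta\},\qquad F_2:=cl\,co(F\backslash B(e,r))$$

are compact and convex, and their union contains $ext\,F$. Thus $F=co(F_1\cup F_2)$. By (B), $e\notin F_2$. Since $e$ is extreme in $F$, it does not belong to the compact, possibly empty, set

$$\{(1-\lambda)x_1+\lambda x_2;\ x_1\in F_1,\ x_2\in F_2,\ 1/2\le\lambda\le1\}.$$

At every point of $F$ outside this set we have $m\geq\delta$, because $m$ is concave and nonnegative. So there is $\rho\in(0,r]$ such that $m\ge\delta$ on $F_0:=F\cap clB(e,\rho)$.

*Step 3. Sliding $F_0$.* The set

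$$R_0:=\{(x,u)\in R_G;\ x\in F_0,\ \langle\xi,u\rangle\ge\delta\}$$

is compact and convex. It projects onto $F_0$, and $u\ne0$ throughout $R_0$. Define the compact convex sets

$$M_\tau:=\{x+\tau u;\ (x,u)\in R_0\},\quad 0\le\tau\le1/2.$$

The point $x+\tau u$ is interior to the segment $[x-u,x+u]\subset K$. Therefore

$$M_\tau\cap E=\emptyset,\quad 0\le\tau\le1/2. \tag{2.2}$$

We claim also that

$$e\notin M_\tau,\quad 0<\tau\le1/2. \tag{2.3}$$

Suppose that $e=x+\tau u$ with $(x,u)\in R_0$. If $G=F$, then $e$ is interior to $[x,x+u]\subset F$, which is impossible. If $G=K$, then $e-\tau u=x\in F$ and $e+\tau u=x+2\tau u\in K$. Thus $(e,-\tau u)\in R_F$, contrary to the choice of $G$. This proves (2.3).

Fix $\tau_0\in(0,1/2]$ with $\tau_0\,\mathrm{diam}K\le\rho/2$. By (2.3), there is $\eta\in(0,\rho/2]$ such that $N:=K\cap B(e,\eta)$ is disjoint from $M_{\tau_0}$.

*Step 4. The extension.* Identify $\Delta$ with a Euclidean unit ball, and let $f:\partial\Delta\longrightarrow E\cap N$ be continuous. Define continuous maps $y:\Delta\longrightarrow N$ and $\tau:\Delta\longrightarrow[0,\tau_0]$ by

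$$\begin{aligned}
y(b)&:=f(b/|b|), & \tau(b)&:=2\tau_0(1-|b|), && \text{if } |b|\ge1/2,\\
y(b)&:=(1-2|b|)e+2|b|f(b/|b|), & \tau(b)&:=\tau_0, && \text{if } |b|\le1/2,
\end{aligned}$$

where $y(0):=e$. By (2.2) and the choice of $N$, we have $y(b)\notin M_{\tau(b)}$ for every $b$. Strict separation and (C) give a continuous $p:\Delta\longrightarrow H$ such that

$$\langle p(b),y(b)\rangle>\max_{(x,u)\in R_0}\langle p(b),x+\tau(b)u\rangle,\quad\forall\,b\in\Delta. \tag{2.4}$$

For each $b$, consider the convex set of those $w\in K$ for which

$$\langle p(b),y(b)+\tau(b)w\rangle>(1+\tau(b))\max_{x\in F_0}\langle p(b),x\rangle. \tag{2.5}$$

This set is nonempty. Indeed, let $x\in F_0$ attain the maximum, choose $u$ with $(x,u)\in R_0$, and put $w:=x-u$. Then (2.5) follows from (2.4) and the identity

$$(x+\tau u)+\tau(x-u)=(1+\tau)x.$$

By (C) again, there is a continuous $w:\Delta\longrightarrow K$ satisfying (2.5) at every $b$. Put

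$$g(b):=\frac{y(b)+\tau(b)w(b)}{1+\tau(b)}\in K.$$

Then $g=f$ on $\partial\Delta$, and $g(b)\notin F_0$ by (2.5). Moreover,

$$\|g(b)-e\|<\eta+\tau_0\,\mathrm{diam}K\le\rho.$$

Hence $g(b)\in S\backslash F$. ■

We next remove an arbitrary closed obstacle, by the classical device of passing to an irreducible one.

**Lemma 2.4.** *Let $E$ be finitely convex of order $n$, let $S$ be a slice, and let $U$ be open in $K$ with $E\cap S\subset U\subset S$. If $\Delta$ is an $(n+1)$-simplex, then every continuous $f:\partial\Delta\longrightarrow E\cap S$ extends to a continuous map $\Delta\longrightarrow U$.*

**Proof.** Call a closed set $Z\subset K\backslash U$ *blocking* if it meets the image of every continuous extension $\Delta\longrightarrow S$ of $f$. Suppose that the lemma fails, so that $K\backslash U$ is blocking. By compactness, the intersection of a chain of blocking sets is blocking. Hence there is a minimal blocking set $Z$. Since $S$ is convex, extensions of $f$ exist, and so $Z\cap S\ne\emptyset$.

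Let $F:=cl\,coZ$. The closed convex set $K\backslash S$ does not contain $F$, so $S\cap ext\,F\neq\emptyset$. By (B),

$$S\cap ext\,F\subset S\cap Z\subset S\backslash U,$$

and the last set is disjoint from $E$. Take $e$ and $N$ from Lemma 2.3. As $e\in Z$, the set $Z\backslash N$ is not blocking. Thus $f$ has a continuous extension $g:\Delta\longrightarrow S$ with $g(\Delta)\cap Z\subset N$.

Triangulate $\Delta$ so finely that each $(n+1)$-simplex $\sigma$ satisfies

$$g(\sigma)\subset S\backslash Z\quad\text{or}\quad g(\sigma)\subset N. \tag{2.6}$$

These conditions survive small uniform perturbations. By Lemma 2.2, with $Y_0=\partial\Delta$, we may therefore assume also that $g$ maps the $n$-skeleton into $E$.

On each $\sigma$ with $g(\sigma)\subset N$, use Lemma 2.3 to replace $g$ by a map into $S\backslash F$ with the same boundary values. The result is a continuous extension of $f$ with values in $S\backslash Z$. This contradicts the choice of $Z$. ■

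We can now prove the main theorem.

**Theorem 2.5.** *Let $K$ be a metrizable compact convex set whose extreme boundary $E$ is finitely convex of order $n\geq 0$. Then $E\cap S$ is $n$-connected for every slice $S$ of $K$. In particular, if $E$ is dense in $K$, then $E$ is arcwise connected and locally arcwise connected.*

**Proof.** The set $E\cap S$ is nonempty, and $E$ also has every order below $n$. So it suffices to extend a continuous $f:\partial\Delta\longrightarrow E\cap S$ over an $(n+1)$-simplex $\Delta$.

We first describe one refinement. Suppose that we are given an $(n+1)$-simplex $\sigma$, a slice $S_\sigma$, a continuous map $\partial\sigma\longrightarrow E\cap S_\sigma$, and $\epsilon>0$. Let $U$ be the union of all slices of diameter less than $\epsilon$ whose closures lie in $S_\sigma$. By (B), $E\cap S_\sigma\subset U$. Extend the map into $U$ by Lemma 2.4, triangulate $\sigma$ finely, and apply Lemma 2.2 with $Y_0=\partial\sigma$. We obtain a triangulation of $\sigma$, a continuous extension $g$, and a slice $S_{\sigma'}$ for each $(n+1)$-simplex $\sigma'$ of the triangulation, such that

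$$g(\partial\sigma')\subset E,\qquad g(\sigma')\subset S_{\sigma'},\qquad clS_{\sigma'}\subset S_\sigma,\qquad \mathrm{diam}S_{\sigma'}<\epsilon. \tag{2.7}$$

Start with $\mathcal T_0:=\{\Delta\}$, $S_\Delta:=S$ and the boundary map $f$. At stage $k\geq1$, refine each simplex of $\mathcal T_{k-1}$ with $\epsilon=1/k$, keeping the values already assigned on its boundary. Let $\mathcal T_k$ be the resulting finite family of $(n+1)$-simplices. The extensions agree on common boundary points, so they form a continuous map $g_k:\Delta\longrightarrow S$ extending $f$.

By (2.7), $g_l(\sigma)\subset S_\sigma$ whenever $\sigma\in\mathcal T_k$ and $l\ge k\geq 1$. Hence $(g_k)$ converges uniformly to a continuous extension $g$ of $f$, and $g(\sigma)\subset clS_\sigma$.

Given $b\in\Delta$, choose nested simplices $\sigma_k\in\mathcal T_k$ containing $b$. Then

$$g(b)\in clS_{\sigma_{k+1}}\subset S_{\sigma_k},\quad\forall\,k\geq0.$$

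Thus $g(b)\in S$, and $g(b)$ lies in slices of arbitrarily small diameter. If $g(b)=(x_1+x_2)/2$ with $x_1,x_2\in K$, each of these slices contains $x_1$ or $x_2$, and therefore $x_1=x_2$. So $g(\Delta)\subset E\cap S$.

The last assertion follows from the case $n=0$, Proposition 2.1 and (B). ■

By a theorem of Dubins [4], an extreme point of a section of $K$ by $d$ hyperplanes is a convex combination of at most $d+1$ points of $E$. Under our hypothesis, the points of $E$ lying in the section already generate it.

**Corollary 2.6.** *Let $E$ be finitely convex of order $n$, and let $L:K\longrightarrow R^d$ be continuous and affine, with $d\le n+1$. Then*

$$L^{-1}(c)=cl\,co\,(E\cap L^{-1}(c)),\quad\forall\,c\in ri\,L(K).$$

*In particular, $L(E)$ is almost convex. If $E$ is merely dense, every continuous affine real function takes all of its values on $E$.*

**Proof.** The constant case is the Krein–Milman theorem. So, after lowering $d$, we may assume that $d\geq1$ and that $c$ is interior to $L(K)$. By separation, it suffices to show that every slice $S$ meeting $L^{-1}(c)$ also meets $E\cap L^{-1}(c)$.

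Take $x\in S\cap L^{-1}(c)$. For small $\lambda>0$ we have $x+\lambda(K-x)\subset S$, so $c$ is interior to $L(S)$. Hence there is an affine map $f$ from a $d$-simplex $\Delta$ into $S$ such that $Lf(\Delta)$ is a $d$-simplex with $c$ in its interior.

By Lemma 2.2, we can approximate $f|_{\partial\Delta}$ by a continuous $f':\partial\Delta\longrightarrow E\cap S$ so closely that $Lf'$ and $Lf|_{\partial\Delta}$ are homotopic in $R^d\backslash\{c\}$. Theorem 2.5 extends $f'$ to a continuous $g:\Delta\longrightarrow E\cap S$. By Brouwer's theorem, $Lg$ takes the value $c$.

Since $L(K)=cl\,coL(E)$, we have $ri(coL(E))=ri\,L(K)\subset L(E)$. Finally, when $d=1$, the endpoints of $L(K)$ are attained on closed faces of $K$, and hence on $E$. ■

The following examples show that neither result can be improved. They also show that almost convexity of all finite-dimensional linear images does not imply virtual convexity.

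**Theorem 2.7.** *For each $n\ge0$ and $\kappa\in\{0,1\}$, there is a weakly compact convex subset $K$ of a separable Hilbert space $X$ such that, in the weak topology:*

(i) *$E$ is finitely convex of order $n$, and hence dense in $K$;*

(ii) *$E$ retracts onto an $(n+1)$-sphere, so it is not $(n+1)$-connected and not virtually convex;*

(iii) *if $\kappa=0$, then $K$ is the unit ball of an equivalent norm, and some continuous linear image of $E$ in $R^{n+2}$ is not almost convex;*

(iv) *if $\kappa=1$, then every finite-dimensional continuous linear image of $E$ is almost convex.*

**Proof.** Write the points of $X:=R\times R^{n+1}\times\ell_2\times\ell_2$ as $z=(t,s,v,x)$, and let $(e_j)$ be the standard basis of $\ell_2$. Fix a unit vector $\omega\in R^{n+1}$. For $|t|\le1$, put

$$\psi(z):=s+\kappa\Big(\sum_{j\ge1}4^{-j}v_j^2\Big)\omega,\qquad \gamma(z):=|s|^2+\|v\|^2+\|x\|^2+\frac{|\psi(z)|^2}{2-t^2}.$$

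Let $K:=\{z;\ |t|\le1,\ \gamma(z)\le1\}$. It is contained in

$$Q:=\{z;\ |t|\le1,\ |s|^2+\|v\|^2+\|x\|^2\le1\}.$$

On $Q$, the map $\psi$ is weakly continuous and $|\psi|\le5/4$. Hence on $Q$ we have $\gamma=\max\{\gamma_\lambda;\ \lambda\in R^{n+1},\ |\lambda|\le5/4\}$, where

$$\gamma_\lambda(z):=|s|^2+\|v\|^2+\|x\|^2+2\langle\lambda,\psi(z)\rangle+|\lambda|^2(t^2-2),$$

and the maximum is attained at $\lambda=\psi(z)/(2-t^2)$. Each $\gamma_\lambda$ is a continuous quadratic polynomial whose quadratic part is at least

$$|s|^2+\tfrac38\|v\|^2+\|x\|^2+|\lambda|^2t^2. \tag{2.8}$$

Thus $\gamma$ is convex on $Q$, and $K$ is convex, weakly compact and weakly metrizable. We claim that

$$E=\{z\in K;\ \gamma(z)=1,\text{ and either }\psi(z)\ne0\text{ or }|t|=1\}. \tag{2.9}$$

If $\gamma(z)<1$, we can vary $x$ in both directions within $K$. If $\psi(z)=0$ and $|t|<1$, we can vary $t$. Conversely, let $z$ belong to the right side of (2.9), and suppose that $z\pm z'\in K$. For the maximizing $\lambda$ at $z$, we have $\gamma_\lambda(z\pm z')\le1=\gamma_\lambda(z)$. By (2.8), it follows that $s'=0$, $v'=x'=0$ and $|\lambda|t'=0$. Either alternative in (2.9) then gives $t'=0$. This proves the claim.

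To prove (i), let $P\subset K$ be finite, and take a small $\epsilon>0$. Since $\gamma(0)=0$, we have $\gamma\le1-\epsilon$ on $(1-\epsilon)co_nP$. The image of this set under $\psi$ is a finite union of smooth images of simplices of dimension at most $n$, so it has measure zero in $R^{n+1}$. We can therefore choose an arbitrarily small $s_0$ such that

$$z':=(1-\epsilon)z+(0,s_0,0,0)$$

satisfies $\psi(z')\ne0$ and $\gamma(z')<1$ for all $z\in co_nP$. With $x'$ denoting the last component of $z'$, define

$$h(z):=z'+(0,0,0,\mu(z)e_j),\qquad \mu(z):=-x'_j+\sqrt{(x'_j)^2+1-\gamma(z')}.$$

Then $h$ is continuous, $\gamma(h(z))=1$ and $\psi(h(z))\neq0$. So $h$ takes its values in $E$. Since $0\le\mu\le2$ and $e_j\to0$ weakly, (2.1) holds when $\epsilon$ and $s_0$ are small and $j$ is large.

For (ii), let $\Sigma$ be the boundary of $[-1,1]\times\{s;\ |s|\le1/2\}$, which is an $(n+1)$-sphere. Define

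$$\iota(t,s):=\Big(t,\ s,\ 0,\ \sqrt{1-|s|^2-|s|^2/(2-t^2)}\;e_1\Big),\qquad \pi(z):=(t,\psi(z)).$$

By (2.9), $\iota$ maps $\Sigma$ into $E$, and $\pi$ maps $E$ continuously into $R^{n+2}\backslash\{0\}$. Moreover, $\pi\iota$ is the identity on $\Sigma$. Composing $\pi$ with the radial projection onto $\Sigma$, we see that $\iota(\Sigma)$ is a retract of $E$. By Theorem 2.5, $E$ does not have order $n+1$, so it is not virtually convex.

If $\kappa=0$, then $K$ is symmetric and is a norm neighborhood of the origin. In this case $\pi$ is linear, and $\pi(E)$ contains $\Sigma$ but not $0$. This gives (iii).

Finally, let $\kappa=1$, let $L:X\longrightarrow R^d$ be continuous and linear, and let $c\in ri(coL(E))=ri\,L(K)$. Since $0\in K$, we can write $c=L(z)$ with $z\in(1-\epsilon)K$ for some $\epsilon>0$. Then $\gamma(z)<1$. Choose nonzero $v',x'\in\ell_2$ such that $(0,0,v',0)$ and $(0,0,0,x')$ lie in the kernel of $L$. Along the first direction, $\langle\psi,\omega\rangle$ is a polynomial of degree two. So a small move in that direction gives $\psi\ne0$, while keeping $\gamma<1$. Now move in the second direction until $\gamma=1$. By (2.9), we reach a point of $E\cap L^{-1}(c)$. This proves (iv). ■

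The obstruction in these examples is homological. Our last result shows that, once order $2$ holds, there is no other kind. The bisection in its proof is in the spirit of Aumann's topological characterization of convex sets [1]. The combination of homology with a condition on discs follows the pattern of Daverman and Walsh [3].

**Theorem 2.8.** *For a metrizable compact convex set $K$, the following are equivalent:*

(i) *$E$ is virtually convex;*

(ii) *$E$ is finitely convex;*

(iii) *$E$ is finitely convex of order $2$, and $E\cap S$ has the integral singular homology of a point for every slice $S$.*

**Proof.** Clearly (i) implies (ii). If (ii) holds, Theorem 2.5 shows that all homotopy groups of each $E\cap S$ vanish, and (iii) follows.

Assume (iii). Let $\mathcal O_m$ be the family of intersections of $m$ sets of the form $\{x\in K;\ a(x)>0\}$, with $a$ continuous and affine, and let $\mathcal O_0:=\{K\}$. We show by induction on $m$ that

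$$H_*(O,O\cap E)=0,\quad\forall\,O\in\mathcal O_m. \tag{2.10}$$

For $m\le1$, this is part of (iii). For $m\geq2$, write $O=O'\cap\{a_0>0\}\cap\{a_1>0\}$ with $O'\in\mathcal O_{m-2}$. Put $a_\lambda:=(1-\lambda)a_0+\lambda a_1$. For each closed interval $I\subset[0,1]$, define the open set

$$O_I:=\{x\in O';\ a_\lambda(x)>0,\ \forall\,\lambda\in I\}.$$

If the midpoint $\nu$ divides $I$ into $I_1$ and $I_2$, then, since $a_\lambda(x)$ is affine in $\lambda$,

$$O_{I_1}\cap O_{I_2}=O_I,\qquad O_{I_1}\cup O_{I_2}=O_{\{\nu\}}\in\mathcal O_{m-1}.$$

By the relative Mayer–Vietoris sequence and the induction hypothesis, a nonzero class of $(O_I,O_I\cap E)$ remains nonzero for one of the two halves of $I$.

Starting from $O=O_{[0,1]}$, a nonzero class would thus survive along nested intervals shrinking to a point $\nu$. The corresponding open sets increase to $O_{\{\nu\}}\in\mathcal O_{m-1}$, where the class vanishes. This is impossible, because singular chains have compact support. Hence (2.10) holds.

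Now let $O$ be a nonempty member of $\mathcal O:=\bigcup_m\mathcal O_m$. Since $O$ is convex and open, Lemma 2.2 with $n=2$ shows that $O\cap E$ is simply connected. By (2.10) and the Hurewicz theorem, all its homotopy groups vanish. The family $\mathcal O$ is a base of $K$ and is closed under finite intersections.

Let $A\subset K$ be compact and let $\epsilon>0$. A partition of unity gives a continuous map from $A$ into a polytope $Y\subset K$ that moves points by less than $\epsilon$. Triangulate $Y$ so that each simplex $\sigma$ lies in some $O'_\sigma\in\mathcal O$ of diameter less than $\epsilon$. Put

$$O_\sigma:=\bigcap\{O'_{\sigma'};\ \sigma'\supset\sigma\}.$$

Then $\sigma\subset O_\sigma$, and $O_\sigma$ increases with $\sigma$. By induction over the skeleta, we obtain a continuous $h:Y\longrightarrow E$ with $h(\sigma)\subset O_\sigma\cap E$ for every $\sigma$. The composed map $A\longrightarrow E$ moves points by less than $2\epsilon$. This proves (i). ■

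**Remark.** Metrizability is used in an essential way, both in Step 1 of Lemma 2.3 and in the limit construction of Theorem 2.5. We do not know whether a dense extreme boundary of a nonmetrizable compact convex set must be connected.

## References

[1] G. Aumann, *On a topological characterization of compact convex point sets*, Ann. Math. **37** (1936), 443–447.

[2] F.E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. **177** (1968), 283–301.

[3] R.J. Daverman and J.J. Walsh, *Čech homology characterizations of infinite dimensional manifolds*, Amer. J. Math. **103** (1981), 411–435.

[4] L.E. Dubins, *On extreme points of convex sets*, J. Math. Anal. Appl. **5** (1962), 237–244.

[5] J. Dugundji, *An extension of Tietze's theorem*, Pacific J. Math. **1** (1951), 353–367.

[6] H. Halkin, *Finite convexity in infinite-dimensional spaces*, Proc. of the Colloquium on Convexity (Copenhagen, 1965), W. Fenchel (ed.), Copenhagen (1967), 126–131.

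[7] R. Haydon, *A new proof that every Polish space is the extreme boundary of a simplex*, Bull. London Math. Soc. **7** (1975), 97–100.

[8] V. Klee, *Some new results on smoothness and rotundity in normed linear spaces*, Math. Ann. **139** (1959), 51–63.

[9] C.-Y. Lin and L.-J. Chu, *Variational inequalities in noncompact nonconvex regions*, Discuss. Math. Differential Inclusions, Control and Optimization **23** (2003), 5–19.

[10] J. Lindenstrauss, G. Olsen and Y. Sternfeld, *The Poulsen simplex*, Ann. Inst. Fourier **28** (1978), 91–114.

[11] G.J. Minty, *On the maximal domain of a monotone function*, Michigan Math. J. **8** (1961), 135–137.

[12] R.R. Phelps, *Lectures on Choquet's theorem*, 2nd ed., Lecture Notes in Math. **1757**, Springer-Verlag, Berlin (2001).

[13] E.T. Poulsen, *A simplex with dense extreme points*, Ann. Inst. Fourier **11** (1961), 83–87.

[14] H. Rådström, *An embedding theorem for spaces of convex sets*, Proc. Amer. Math. Soc. **3** (1952), 165–169.

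[15] R.T. Rockafellar, *On the virtual convexity of the domain and range of a nonlinear maximal monotone operator*, Math. Ann. **185** (1970), 81–90.

[16] K. Sigmund, *On the connectedness of ergodic systems*, Manuscripta Math. **22** (1977), 27–32.

[17] D. Spiegel and M.J. Pflaum, *On the weak contractibility of the space of pure states*, preprint.

[18] H. Toruńczyk, *Concerning locally homotopy negligible sets and characterization of $l_2$-manifolds*, Fund. Math. **101** (1978), 93–110.
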